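\documentclass[12pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Nonlinear Factor Models for Bounded Functional Time Series: Minimax Forecast Rates up to Logarithms and a Conditional Computational Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study curves whose conditional mean is an unknown function of $p$ lags of $K$ factors, with unknown loading functions. The curves are bounded and the errors are martingale differences. We assume no stationarity, mixing, eigenvalue decay or smoothness of the loadings. For fixed $K$ and $p$ and dynamics of H\"older order $s\ge1$, we determine the minimax excess forecast risk, averaged over $T$ dates, up to logarithmic factors. Without any identification condition, it is the larger of the known-loadings rate $T^{-2s/(2s+Kp)}$ and a second rate, which is $T^{-2/3}$ for one factor and $T^{-1/2}$ for several. If all factors are predictable to a fixed degree, a nonlinear cumulative autocovariance operator gives a polynomial-time forecast with exactly the known-loadings rate. This rate remains attainable when predictability decays like a small power of $T$. In that case, however, no polynomial-time forecast attains any polynomial rate, provided that learning parity with noise is hard.
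\end{abstract}

\noindent{\it Keywords:} Curve data, forecasting, minimax rate, nonparametric autoregression, statistical--computational gap, weak factors

\noindent{\it JEL Classification:} C14, C32, C38, C53

\section{Introduction}

Factor models are a standard tool for forecasting time series of curves, such as mortality profiles and yield curves. Each curve is reduced to a few scores, the scores are forecast, and the result is mapped back to a curve \citep{hyndman2007,aue2015}. The scores that matter are the predictable ones, which need not have the largest variance. \cite{bathia2010} therefore extract them from autocovariances. \cite{otto2022} turn this idea into an identified factor model with unpredictable errors and vector autoregressive factors, and they estimate its components consistently. They leave open the development of forecasts based on semiparametric or nonparametric factor dynamics.

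Two obstacles arise. First, a nonlinear factor can be predictable and serially uncorrelated, so autocovariances no longer identify the loadings. Second, without the loadings the regressor is infinite-dimensional. Fully nonparametric functional regression \citep{masry2005,ferraty2006} typically converges more slowly than any power of the sample size \citep{mas2012}. Functional index models achieve polynomial rates for independent data under regularity conditions on the index functions \citep{chen2011}. Even in the linear functional autoregression, minimax rates depend on the decay of the covariance eigenvalues \citep{mas2026}. For nonlinear functional autoregressions, \cite{suzuki2026} give conditions for exponential mixing. The nonlinear factor forecasts of \cite{fan2017} rely on factors that dominate the variance of a large panel.

This paper determines what it costs not to know the loadings when the dynamics are nonparametric. We assume bounded curves and martingale difference errors, and we measure the excess one-step forecast risk averaged over $T$ dates. For $K$ factors, $p$ lags and dynamics of H\"older order $s\ge1$, the benchmark is the rate $r_T=T^{-2s/(2s+Kp)}$ of \cite{stone1982}, which is optimal when the loadings are known. There are three findings.

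(i) Without any identification condition, the minimax risk is, up to logarithms,
$$
r_T+T^{-2/3}\quad\text{if }K=1,\qquad\qquad r_T+T^{-1/2}\quad\text{if }K\ge2 .
$$
For Lipschitz dynamics, unknown loadings therefore cost at most a logarithmic factor, for all $K$ and $p$. The upper bounds extend to any class of Lipschitz dynamics through its metric entropy.

(ii) If every combination of factors has a predictable part of fixed size $\gamma>0$, a nonlinear version of the cumulative autocovariance operator estimates the factor space at the root-$T$ rate. A polynomial-time forecast then attains $r_T$ with no logarithmic loss.

(iii) If $\gamma$ is a small negative power of $T$, the minimax rate is still exactly $r_T$. But if learning parity with noise is hard, no polynomial-time forecast attains any polynomial rate. In this range, the obstacle created by weak identification is computational.

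The results use a special feature of the model of \cite{otto2022}: the same loadings extract the factors from past curves and carry them into the next curve. Any function of the past that correlates with the conditional mean is therefore an instrument for the loadings. Our main technical step shows that such instruments can be found by search, even when the signal is too weak to estimate the dynamics first. Overfitting in the search is concentrated in the leading principal components, and these can be handled separately.

Several ingredients are known. The operator in (ii) is a kernel cross-covariance operator \citep{gretton2005}, close to the martingale difference divergence matrix of \cite{lee2018}. The reduction of risk to description length follows \cite{barron1991} and \cite{yang1999}. The $T^{-1/2}$ upper bound in (i) is a routine sequential covering argument \citep{rakhlin2015}. The one-factor and weak-factor bounds need the new step. Cryptographic hardness is known for regression on a periodic function of an index \citep{song2021}. Here the observations also point in the hidden direction, and we deal with this using an idea from encryption of key-dependent messages \citep{applebaum2009}.

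Section \ref{sec:model} presents the model. Section \ref{sec:est} constructs the forecasts, Section \ref{sec:low} gives the lower bounds, and Section \ref{sec:conc} concludes. All proofs are in the appendix.

We write $H=L^2([0,1])$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_\cS$ is the Hilbert--Schmidt norm, and a star denotes the adjoint. The operator $x\otimes y$ maps $u$ to $\langle y,u\rangle x$. The Euclidean norm is $|\cdot|$. An interval of dates $I$ has $|I|$ elements, and a bar denotes the average over $I$. Throughout, $T\ge3$ and $L=\log T$.

\section{The Nonlinear Functional Factor Model}\label{sec:model}

We observe curves $Y_{1-p},\ldots,Y_T$ in $H$. For $t\ge1$ they follow
\begin{equation}\label{eq:model}
Y_t(r)=\mu(r)+\sum_{l=1}^K g_{l,t}\psi_l(r)+\eps_t(r),\qquad g_t=m(F_{t-1},\ldots,F_{t-p}),
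\end{equation}
where $F_t$ has entries $\langle Y_t,\psi_l\rangle$. The intercept $\mu$, the loadings $\psi_l$ and the function $m:\mathbb R^d\to\mathbb R^K$, with $d=Kp$, are unknown. Let $\Psi:\mathbb R^K\to H$ have columns $\psi_l$. Let $\cF_t$ be generated by the curves up to date $t$, and write $E_t$ for expectation given $\cF_t$.

\begin{assumption}\label{as:1}
Model \eqref{eq:model} satisfies the following conditions.
\begin{itemize}
\item[(a)] $\|Y_t\|\le1$ for all $t$, and $E_{t-1}\eps_t=0$ for $t\ge1$.
\item[(b)] The loadings are orthonormal and orthogonal to $\mu$.
\item[(c)] $m$ belongs to a known class $\cG$ of functions with $|m(x)-m(y)|\le M\max_i|x_i-y_i|$.
\end{itemize}
\end{assumption}

The conditional mean is $f_t=\mu+\Psi g_t$, so $\|\mu\|\le1$ and $|g_t|\le1$. The factors follow the nonlinear autoregression $F_t=g_t+\Psi^*\eps_t$. An affine $m$ gives the model of \cite{otto2022}, with factor innovations that are unpredictable from past curves. Boundedness is stronger than their moment condition. Apart from it, the conditional law of $\eps_t$ may depend on the date and on the past in any way.

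For $s\ge1$, put $\bar s=\lceil s\rceil$. The H\"older class $\cG_s$ consists of the functions in (c) whose derivatives of orders $0,\ldots,\bar s-1$ are bounded by $M$, and whose derivatives of order $\bar s-1$ are H\"older continuous with exponent $s-\bar s+1$ and constant $M$.

Assumption \ref{as:1} does not identify the loadings, since $m$ may be constant. Identification requires that each combination of factors be predictable. Let $\Sigma_I=|I|^{-1}\sum_{t\in I}(g_t-\bar g)(g_t-\bar g)'$.

\begin{assumption}\label{as:2}
For some $\gamma\in(0,1]$ and every interval $I\subset\{1,\ldots,T\}$,
$$P\{\lambda_{\min}(\Sigma_I)<\gamma^2\}\le(\gamma^2|I|)^{-1}.$$
\end{assumption}

This is a nonlinear counterpart of Assumption 1(b) of \cite{otto2022}. It becomes weaker as $\gamma$ decreases, and it can hold when all autocovariances vanish, as the process in Section \ref{sec:pf4} shows. It holds whenever news revises the forecast of each combination of factors.

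\begin{proposition}\label{prop:1}
If $|g_t|\le b$ and $\mathrm{Var}(g_t\mid\cF_{t-2})\succeq4\sigma^2I_K$ for all $t$, with $\sigma>0$, then Assumption \ref{as:2} holds with $\gamma=\min(\sigma,\sigma^2/b^2)$.
\end{proposition}

A forecaster computes $\widehat Y_t$ from the curves observed before date $t$. Its excess risk is
$$
R_T=\frac1T\sum_{t=1}^TE\big[\|Y_t-\widehat Y_t\|^2-\|Y_t-f_t\|^2\big]=\frac1T\sum_{t=1}^TE\|\widehat Y_t-f_t\|^2 .
$$

\section{Estimation}\label{sec:est}

Section \ref{sec:strong} treats well-identified factors with an explicit two-step method. Section \ref{sec:weak} weakens and then removes the identification condition. Section \ref{sec:practice} discusses implementation.

\subsection{Estimation of the loading functions}\label{sec:strong}

Put $X_t=(Y_{t-1},\ldots,Y_{t-p})\in H^p$. For an interval $I$, define
\begin{equation}\label{eq:D}
\widehat D_I=\frac1{|I|^2}\sum_{t,u\in I}e^{\langle X_t,X_u\rangle}\,(Y_t-\bar Y)\otimes(Y_u-\bar Y).
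\end{equation}
The linear term of the exponential series gives the usual cumulative autocovariance operator, up to end effects. The higher terms add the covariances of $Y_t$ with all polynomials in its lags. Let $\widehat\Psi_I$ collect the $K$ leading orthonormal eigenfunctions of $\widehat D_I$.

We divide time into blocks $I_j=\{2^j,\ldots,2^{j+1}-1\}$, cut off at $T$. The \emph{two-step forecaster} sets $\widehat Y_1=0$. On $I_j$, $j\ge1$, it uses the scores $\widehat F_t=\widehat\Psi_{I_{j-1}}^*Y_t$ and runs the sequential ridge regression \eqref{eq:vaw}, with penalty one, on the following functions of $x=(\widehat F_{t-1},\ldots,\widehat F_{t-p})$:
\begin{equation}\label{eq:features}
2^{-ls}\,\mathbf 1\{x\in A\}\,\{2^l(x-x_A)\}^\nu,\qquad 0\le l\le\lceil j/(2s+d)\rceil .
\end{equation}
Here $A$ ranges over the partition of $[-1,1]^d$ into $2^{ld}$ equal cubes, $x_A$ is the center of $A$, and $\nu$ ranges over multi-indices of order less than $\bar s$.

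\begin{theorem}\label{thm:1}
Let Assumption \ref{as:1} hold with $\cG=\cG_s$. There is a constant $C$, depending only on $K,p,s,M$, such that the following hold.
\begin{itemize}
\item[(a)] Under Assumption \ref{as:2}, $E\|\Psi-\widehat\Psi_I\widehat\Psi_I^*\Psi\|^2\le e^{C/\gamma^2}/|I|$.
\item[(b)] Under Assumption \ref{as:2}, the two-step forecaster has $R_T\le Cr_T+e^{C/\gamma^2}L/T$.
\item[(c)] Without Assumption \ref{as:2}, sequential ridge regression on $X_t$ with kernel $e^{\langle x,y\rangle}$ and penalty $\sqrt T$ has $R_T\le C/L$.
\end{itemize}
\end{theorem}

The two-step forecaster does not use $\gamma$. It attains the rate $r_T$ as long as $\gamma$ exceeds a large multiple of $L^{-1/2}$. The exponential dependence on $1/\gamma$ leaves open what can be done with weaker factors.

\subsection{Forecasting with weak or unidentified factors}\label{sec:weak}

We now allow any class $\cG$ in Assumption \ref{as:1}(c), for example additive or smooth-transition models. Let $\mathcal N(\zeta)$ be the smallest size of a subset of $\cG$ that approximates every member within $\zeta$ on $[-1,1]^d$. With known loadings, the usual entropy bound on the risk is of order
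$$\mathcal E_T(\zeta)=\zeta^2+T^{-1}\log\mathcal N(\zeta).$$

\begin{theorem}\label{thm:2}
Let Assumption \ref{as:1} hold with $p\le T$, and let $\zeta>0$ satisfy $\mathcal N(\zeta)<\infty$. Each bound below is achieved by a forecaster that depends only on $T$, $\cG$, $\zeta$ and, in (c), on $\gamma$. The constant $C$ depends only on $K$ and $M$.
\begin{itemize}
\item[(a)] For every $K$, $R_T\le C\{\mathcal E_T(\zeta)+T^{-1/2}L^{1/2}\}$.
\item[(b)] For $K=1$, $R_T\le C\{\mathcal E_T(\zeta)+T^{-2/3}L^3\}$.
\item[(c)] For every $K$, if Assumption \ref{as:2} holds and $\zeta\le\gamma/50$, then $R_T\le C\{\mathcal E_T(\zeta)+\gamma^{-4/3}T^{-1}L^3\}$.
\end{itemize}
\end{theorem}

We explain the mechanism behind (b) and (c), ignoring logarithms. Suppose that the loadings are known within $\delta$, and that $g_t$ has a centered sum of squares of at least $\lambda$ in every direction. Each candidate for the loadings defines instruments, and we compute their covariances with $Y_t$. These covariances lie in the factor space up to noise. The number of candidates is large, so the largest noise can exceed the signal. Outside the $n$ leading principal components, however, the curves have variance at most $1/n$ in each direction, which limits the effect of the search. There the loadings are recovered with squared error
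$$
\frac1\lambda+\delta^2\,\frac{T}{n\lambda^2}.
$$
The $n$ leading coordinates are treated as ordinary parameters, at cumulative cost $n$.

With one factor, waiting until the sum of squares reaches $\lambda$ costs only $\lambda$, because a constant forecast can be used meanwhile. For $n$ and $\lambda$ of order $T^{1/3}$, the step contracts, and repeating it gives $\delta^2\approx T^{-1/3}$. The remaining uncertainty has cumulative cost $\delta\sqrt T\approx T^{1/3}$.

\subsection{Practical guidance}\label{sec:practice}

The forecasters of Theorem \ref{thm:1} need only inner products of observed curves. They solve eigenvalue problems and linear systems of size $O(T)$, so they use polynomially many operations. The forecasters of Theorem \ref{thm:2} average over exponentially many candidates and are not meant for computation.

The values of $K$, $p$ and $s$ need not be chosen in advance. By \eqref{eq:ew}, averaging $N$ specifications with exponential weights adds at most $8T^{-1}\log N$ to the smallest of their risks.

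For a stationary process, the bounds also apply to a single forecast of $Y_{T+1}$. Apply the date-$t$ rule to the latest $t-1+p$ curves and average over $t\le T$. By convexity and stationarity, the excess risk of this average is at most $R_T$.

\section{Lower bounds}\label{sec:low}

Fix $K,p\ge1$, $s\ge1$ and $M>0$. Let $\mathcal P(\gamma)$ be the set of laws satisfying Assumptions \ref{as:1} and \ref{as:2} with $\cG=\cG_s$, where $\gamma=0$ means that Assumption \ref{as:2} is dropped. Let $R_T^*(\gamma)$ be the infimum over forecasters of the supremum of $R_T$ over $\mathcal P(\gamma)$.

\subsection{Minimax rates}

\begin{theorem}\label{thm:3}
Put $b_T=T^{-2/3}$ if $K=1$ and $b_T=T^{-1/2}$ if $K\ge2$. Fix $0<\alpha<\min(s,3d/4)/(2s+d)$. There are constants $c,C,\gamma_0>0$ such that, for all large $T$:
\begin{itemize}
\item[(a)] $c\,(r_T+b_T)\le R_T^*(0)\le C\,(r_T+b_TL^3)$;
\item[(b)] $c\,r_T\le R_T^*(\gamma)\le C\,r_T$ whenever $T^{-\alpha}\le\gamma\le\gamma_0$.
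\end{itemize}
The lower bound $c\,r_T$ also holds when $\mu$ and $\Psi$ are known.
\end{theorem}

Without identification, unknown loadings cost at most a logarithmic factor exactly when $s\le p$ for one factor, and exactly when $s\le Kp/2$ for several. The process that forces the rate $T^{-1/2}$ has conditional mean proportional to $\psi_1\langle\psi_2,Y_{t-1}\rangle$. It is a single-index autoregression whose input and output directions differ. Requiring these two directions to coincide improves the rate to $T^{-2/3}$, which is the rate of a scalar Lipschitz autoregression of order one.

\subsection{A computational barrier}

For $S\subset\{1,\ldots,n\}$ and $x\in\{\pm1\}^n$, write $\chi_S(x)=\prod_{i\in S}x_i$. A noisy parity sample is a uniform $x$ together with a label that equals $\chi_S(x)$ with probability $3/4$ and $-\chi_S(x)$ otherwise. The following is a standard unproved assumption in cryptography; see \cite{blum2003} and \cite{applebaum2009}.

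\begin{assumption}\label{as:3}
No randomized algorithm that runs in time polynomial in $n$ recovers a uniformly random $S$ from independent noisy parity samples with probability at least $1/2$ for all large $n$.
\end{assumption}

A polynomial-time forecaster is a possibly randomized algorithm that receives $T$ and finitely many rational coordinates of the past curves in a fixed orthonormal basis. It returns the coordinates of its forecast in time polynomial in $T$ and the input length.

\begin{theorem}\label{thm:4}
Let Assumption \ref{as:3} hold, and let $\alpha,\kappa>0$. No polynomial-time forecaster satisfies $R_T\le T^{-\kappa}$ on all of $\mathcal P(T^{-\alpha})$ for all large $T$. This remains true if the class is restricted to stationary Markov chains.
\end{theorem}

Under Assumption \ref{as:3}, the factor $e^{C/\gamma^2}$ in Theorem \ref{thm:1}(b) therefore cannot be replaced by a power of $1/\gamma$ for any polynomial-time method, although Theorem \ref{thm:2}(c) shows that $\gamma^{-4/3}$ suffices statistically. Likewise, the logarithmic rate in Theorem \ref{thm:1}(c) cannot be improved to a polynomial one in polynomial time.

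\section{Conclusion}\label{sec:conc}

For bounded curves with martingale difference errors, nonparametric factor dynamics can be forecast at polynomial rates without stationarity, mixing or identification. We have determined these rates up to logarithms. When factors are well identified, the known-loadings rate is attained by an explicit method. When they are polynomially weak, no efficient method attains a polynomial rate, conditionally on the hardness of noisy parity.

Three questions remain. We do not know whether the logarithmic factors in Theorem \ref{thm:3}(a) are necessary. We do not claim that the exponent $4/3$ in Theorem \ref{thm:2}(c), or the range of $\alpha$ in Theorem \ref{thm:3}(b), is optimal. Finally, our results do not cover unbounded curves or discontinuous dynamics such as threshold autoregressions.

\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
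\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Technical Appendix}

\subsection{Notations and Definitions}\label{sec:not}

Constants $c,C$ may change from line to line. All forecasts are projected onto the unit ball, which reduces their loss. Hence $R_T\le4$, and we may assume that $T$ exceeds any fixed constant.

\subsubsection*{Two standard inequalities}
Let the features $\phi_t$ lie in a Hilbert space and be known before $Y_t$. Sequential ridge regression with penalty $\rho$ forecasts
\begin{equation}\label{eq:vaw}
\widehat Y_t=\sum_{u<t}\langle\phi_u,A_t^{-1}\phi_t\rangle Y_u,\qquad A_t=\rho\,\mathrm{Id}+\sum_{u\le t}\phi_u\otimes\phi_u .
\end{equation}
For every sequence with $\|Y_t\|\le1$ and every Hilbert--Schmidt operator $\Theta$,
\begin{equation}\label{eq:ridge}
\sum_t\|Y_t-\widehat Y_t\|^2\le\sum_t\|Y_t-\Theta\phi_t\|^2+\rho\|\Theta\|_\cS^2+\log\det\Big(\mathrm{Id}+\rho^{-1}\sum_t\phi_t\otimes\phi_t\Big).
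\end{equation}
For scalar outcomes $y_t$, \cite{vovk2001} and \cite{azoury2001} prove this with last term $\sum_ty_t^2\langle\phi_t,A_t^{-1}\phi_t\rangle$. Summing over the coordinates of $Y_t$ and bounding $\sum_t\langle\phi_t,A_t^{-1}\phi_t\rangle$ by the log-determinant gives \eqref{eq:ridge}.

Next, let $\widehat Y^j_t$ be countably many forecasts in the unit ball, with prior probabilities $\pi_j$. Let $\widehat Y_t$ be their average with weights proportional to $\pi_j\exp(-\sum_{u<t}\|Y_u-\widehat Y_u^j\|^2/8)$. Since $y\mapsto\exp(-\|Y_t-y\|^2/8)$ is concave on the unit ball,
\begin{equation}\label{eq:ew}
\sum_t\|Y_t-\widehat Y_t\|^2\le\sum_t\|Y_t-\widehat Y_t^j\|^2+8\log(1/\pi_j)\quad\text{for all }j;
\end{equation}
see \citet[Section 3.3]{cesa2006}.

\subsubsection*{Messages and decoders}
A \emph{message} is a finite binary string $j$, of length $\ell(j)$. A \emph{decoder} is a measurable rule that turns $j$ and the curves observed before date $t$ into a vector $g_t^j\in\mathbb R^K$. It does not know $\mu$, $\Psi$ or $m$. Define
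$$\mathrm{cost}(j)=\ell(j)+\sum_{t=1}^T|g_t^j-g_t|^2 .$$
To bound $\inf_j\mathrm{cost}(j)$, we may choose the message with knowledge of the parameters and of the whole path. An integer bounded by a fixed power of $T$ takes $CL$ bits. Empty or ill-formed messages decode to zero, so the infimum is at most $T$.

In the proof of Theorem \ref{thm:2}, every nonempty message starts with the index of a fixed element $\widetilde m$ of the $\zeta$-net that is within $\zeta$ of $m$. This takes $C+C\log\mathcal N(\zeta)$ bits.

\subsubsection*{Corrected scores}
Fix an interval $I$, an operator $\Phi:\mathbb R^K\to H$ and a level $a>0$. A \emph{correction} is a triple $(t,l,\pm)$. Given a list of corrections, go through the dates from $\min I-p$ onward. At date $t$, apply each correction $(t,l,\pm)$ by adding $\pm aY_t/(2M)$ to column $l$ of the current operator. Then let $\widetilde F_t$ be the vector of inner products of $Y_t$ with the current columns. Put $\widetilde g_t=\widetilde m(\widetilde F_{t-1},\ldots,\widetilde F_{t-p})$ for $t\in I$. For a fixed list, $\widetilde g_t$ is $\cF_{t-1}$-measurable provided that $\Phi$ is known before $I$ begins.

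\subsection{Proof of Proposition \ref{prop:1}}

Put $h_t=E_{t-2}g_t$ and $A=|I|^{-1}\sum_{t\in I}(g_tg_t'-E_{t-2}g_tg_t')$. Since $|I|^{-1}\sum_{t\in I}h_th_t'\succeq\bar h\bar h'$,
$$\Sigma_I\succeq4\sigma^2I_K+A+\bar h\bar h'-\bar g\bar g'.$$
Thus $\lambda_{\min}(\Sigma_I)\ge4\sigma^2-\|A\|_\cS-2b|\bar g-\bar h|$. Both $A$ and $\bar g-\bar h$ are averages of martingale differences, so the sum of the subtracted terms has second moment at most $9b^4/|I|$. Chebyshev's inequality gives $P\{\lambda_{\min}(\Sigma_I)<\sigma^2\}\le b^4/(\sigma^4|I|)$, which implies the claim. \qed

\subsection{Auxiliary Lemmas}

Theorem \ref{thm:2} rests on Lemmas \ref{lem:code}, \ref{lem:track} and \ref{lem:refine}, which are stated under its general conditions. Lemma \ref{lem:sn} is used for Lemma \ref{lem:refine}. The proofs are in Sections \ref{sec:pl1}--\ref{sec:pl4}.

\begin{lemma}\label{lem:code}
For every decoder there is a forecaster with $TR_T\le C\,E[\inf_j\mathrm{cost}(j)]+CL$.
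\end{lemma}

\begin{lemma}\label{lem:track}
Let $\|\Phi-\Psi\|_\cS\le\delta$.
\begin{itemize}
\item[(a)] For every level $a>0$, some list of at most $4M^2\delta^2/a^2$ corrections gives $|\widetilde g_t-g_t|\le a/2+\zeta$ for all $t\in I$.
\item[(b)] If the decoder knows $\Phi$ before $I$ begins, the dates in $I$ can be coded at a cost of at most $C(\delta\sqrt{|I|L}+L+|I|\zeta^2)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:sn}
Let $\xi_t$ be finitely many bounded martingale differences in a separable Hilbert space. Put $W=\sum_t\xi_t$ and $V=\sum_t(\xi_t\otimes\xi_t+E_{t-1}[\xi_t\otimes\xi_t])$. Fix $x,N>0$. With probability at least $1-e^{-x}$, either $\tr V>5N$ or
$$\langle u,W\rangle^2\le7\{x\langle u,Vu\rangle+N\}\quad\text{for all unit vectors }u.$$
\end{lemma}

\begin{lemma}\label{lem:refine}
Let $\tau_0$ be a stopping time and let $\Phi$ be $\cF_{\tau_0}$-measurable. Fix $\delta\le\sqrt K$ and an integer $1\le n\le T$. Outside an event of probability at most $T^{-2}$, the following holds for every $I=\{\tau_0+1,\ldots,\tau\}$ with $\tau\le T$ and every $\lambda$. If
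\begin{equation}\label{eq:cond}
\|\Phi-\Psi\|_\cS\le\delta\quad\text{and}\quad|I|\lambda_{\min}(\Sigma_I)\ge\lambda\ge1200(|I|\zeta^2+1),
\end{equation}
then $CnL$ bits enable a decoder that knows $\Phi,\delta,n,I,\lambda$ to construct, at date $\tau$, an operator $\Phi^+$ with
\begin{equation}\label{eq:refine}
\|\Phi^+-\Psi\|_\cS^2\le\frac{C_0L^2}{\lambda}+\delta^2\,\frac{C_0L^3}{\lambda^2}\Big(\frac{|I|}n+\sqrt{|I|L}\Big).
\end{equation}
The bits depend only on $\Psi$ and on what the decoder knows at date $\tau$. The constant $C_0$ depends only on $K$ and $M$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:1}}

The kernel $e^{\langle x,y\rangle}$ has feature map $\varphi(x)=(x^{\otimes i}/\sqrt{i!})_{i\ge0}$, and $\|\varphi(X_t)\|^2\le e^p$. We first show that for every $\gamma\in(0,1]$ and unit $v\in\mathbb R^K$ there is a nonrandom $\vartheta$ with
\begin{equation}\label{eq:poly}
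|v'g_t-\langle\vartheta,\varphi(X_t)\rangle|\le\gamma/2\ \text{ for all }t,\qquad\|\vartheta\|\le B_\gamma:=e^{C/\gamma^2}.
\end{equation}
By Jackson's theorem \citep[Chapter 5]{timan1963}, the Lipschitz function $v'm$ is within $C/k$ on $[-1,1]^d$ of a polynomial $q=\sum_\nu q_\nu x^\nu$ of degree at most $k$ in each variable. An error of $\gamma/2$ is reached with $k\le C/\gamma$. Since $q$ is bounded on the cube, so are its tensor Chebyshev coefficients, and hence $\sum_\nu|q_\nu|\le C^k$. The entries of $(F_{t-1},\ldots,F_{t-p})$ are inner products of $X_t$ with orthonormal elements of $H^p$. Therefore $q(F_{t-1},\ldots,F_{t-p})=\langle\vartheta,\varphi(X_t)\rangle$ with $\|\vartheta\|^2=\sum_\nu q_\nu^2\,\nu!\le C^{2k}k^{dk}$. This proves \eqref{eq:poly}.

\subsubsection*{Proof of Theorem \ref{thm:1}(a)}
We have $\widehat D_I=\widehat C\widehat C^*$, where $\widehat C=|I|^{-1}\sum_{t\in I}(Y_t-\bar Y)\otimes\varphi(X_t)=\Psi\Gamma+\Xi$ and
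$$
\Gamma=\frac1{|I|}\sum_{t\in I}(g_t-\bar g)\otimes\varphi(X_t),\qquad\Xi=\frac1{|I|}\sum_{t\in I}\eps_t\otimes\varphi(X_t)-\bar\eps\otimes\bar\varphi .
$$
Orthogonality of martingale differences gives $E\|\Xi\|_\cS^2\le4e^p/|I|$. Put $\widehat Q=\mathrm{Id}-\widehat\Psi_I\widehat\Psi_I^*$. Since $\Psi\Gamma$ has rank at most $K$, we have $\|\widehat Q\widehat C\|\le\|\Xi\|$, and so $\|\widehat Q\Psi\Gamma\|\le2\|\Xi\|$.

Suppose that $\lambda_{\min}(\Sigma_I)\ge\gamma^2$. For unit $v$, \eqref{eq:poly} and the Cauchy--Schwarz inequality give
$$B_\gamma\|\Gamma^*v\|\ge v'\Gamma\vartheta\ge v'\Sigma_Iv-\tfrac\gamma2(v'\Sigma_Iv)^{1/2}\ge\gamma^2/2 .$$
Hence $\|\widehat Q\Psi\|\le4B_\gamma\gamma^{-2}\|\Xi\|$. The complementary event has probability at most $(\gamma^2|I|)^{-1}$, and $\|\widehat Q\Psi\|\le1$ always. This proves (a).

\subsubsection*{Proof of Theorem \ref{thm:1}(b)}
Consider $I_j$, and put $J=\lceil j/(2s+d)\rceil$ and $O=\Psi^*\widehat\Psi_{I_{j-1}}$. Then $\|O\|\le1$ and $|F_t-O\widehat F_t|\le\|\widehat Q\Psi\|$, with $\widehat Q$ computed from $I_{j-1}$. The function
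$$\widetilde f(x_1,\ldots,x_p)=\mu+\Psi m(Ox_1,\ldots,Ox_p)$$
has H\"older norm at most $C$. At the estimated lagged scores it is within $M\|\widehat Q\Psi\|$ of $f_t$.

On a cube of level $l$, the Taylor polynomial of $\widetilde f$ of degree $\bar s-1$ at the center has error $O(2^{-ls})$. It therefore differs from the polynomial of the parent cube by $O(2^{-ls})$. Telescoping over levels approximates $\widetilde f$ within $C2^{-Js}$ by a combination of the features \eqref{eq:features} with bounded coefficients. The coefficient operator $\Theta$ is determined before $I_j$ begins, and $\|\Theta\|_\cS^2\le C2^{Jd}$. By Hadamard's inequality and concavity of the logarithm, the log-determinant in \eqref{eq:ridge} is at most
$$C\sum_{l\le J}2^{ld}\log\big(1+2^{j-l(2s+d)}\big)\le C2^{Jd}.$$
Subtract $\sum_t\|\eps_t\|^2$ from both sides of \eqref{eq:ridge} and take expectations. The cross terms vanish, and (a) gives
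$$\sum_{t\in I_j}E\|\widehat Y_t-f_t\|^2\le C2^{jd/(2s+d)}+C2^jE\|\widehat Q\Psi\|^2\le C2^{jd/(2s+d)}+e^{C/\gamma^2}.$$
Summing over $j\le\log_2T$ proves (b).

\subsubsection*{Proof of Theorem \ref{thm:1}(c)}
Apply \eqref{eq:poly} to each coordinate of $g_t$, with $\gamma^2=C'/L$ and $C'$ so large that $B_\gamma^2\le T^{1/4}$. Adding the intercept gives a nonrandom $\Theta$ with $\|\Theta\varphi(X_t)-f_t\|^2\le K\gamma^2$ and $\|\Theta\|_\cS^2\le CT^{1/4}$. For $\rho=\sqrt T$, the log-determinant is at most $e^p\sqrt T$. Taking expectations in \eqref{eq:ridge} gives $R_T\le K\gamma^2+CT^{-1/4}\le C/L$. \qed

\subsection{Proof of Theorem \ref{thm:2}}

By Lemma \ref{lem:code}, it suffices to describe a decoder and a message with small expected cost. We leave out the bits for $\widetilde m$, which are counted once.

\subsubsection*{Proof of Theorem \ref{thm:2}(a)}
Apply Lemma \ref{lem:track}(b) with $I=\{1,\ldots,T\}$, $\Phi=0$ and $\delta=\sqrt K$.

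\subsubsection*{Proof of Theorem \ref{thm:2}(b)}
Put $\lambda_0=T^{1/3}L$, $n=\lceil4C_0\lambda_0\rceil$ and $J=\lceil\log_2T\rceil$. For large $T$, we have $n\le T$, $\lambda_0\ge1200$ and
\begin{equation}\label{eq:contract}
\frac{C_0L^3}{\lambda_0^2}\Big(\frac Tn+\sqrt{TL}\Big)\le\frac12,\qquad\frac{C_0L^2}{\lambda_0}\le\frac12 .
\end{equation}
Define $\delta_0=1$ and $\delta_{i+1}^2=\delta_i^2/2+C_0L^2/\lambda_0$. Then $\delta_i\le1$ and $\delta_J^2\le CLT^{-1/3}$.

Start with $\tau_0=0$ and $\Phi_0=0$. For $i<J$, let $\tau_{i+1}$ be the first $\tau>\tau_i$ at which $I=\{\tau_i+1,\ldots,\tau\}$ satisfies
$$|I|\Sigma_I\ge\lambda:=\lambda_0+1200|I|\zeta^2 .$$
If there is no such $\tau<T$, put $\tau_{i+1}=T$ and end the construction with this block.

For each block, the message gives its end date and the mean of $g_t$ over the block, rounded to a multiple of $1/T$. The decoder outputs this constant. The last date raises the centered sum of squares by at most 4, so the squared error over the block is at most $\lambda_0+1200|I|\zeta^2+5$.

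If $\tau_{i+1}<T$, the message also gives the bits of Lemma \ref{lem:refine} for $(\tau_i,\Phi_i,\delta_i,n)$, and we put $\Phi_{i+1}=\Phi^+$. The $\tau_i$ are stopping times and $\Phi_i$ is $\cF_{\tau_i}$-measurable, so the lemma applies at each step. Outside an event of probability $JT^{-2}$, \eqref{eq:refine} and \eqref{eq:contract} give $\|\Phi_i-\Psi\|_\cS\le\delta_i$ by induction.

These blocks cost at most $CJ(\lambda_0+nL)+CT\zeta^2\le C(T^{1/3}L^3+T\zeta^2)$ in total. If dates remain after $\tau_J$, Lemma \ref{lem:track}(b) with $\Phi_J$ codes them at a cost of at most $C(T^{1/3}L+T\zeta^2)$. The exceptional event adds at most $J/T$ to the expected cost.

\subsubsection*{Proof of Theorem \ref{thm:2}(c)}
If $\gamma<T^{-3/8}$, the claim follows from (a). Otherwise $n=\lceil\gamma^{-4/3}L\rceil\le T$ for large $T$. The first date costs at most one. We code each block $I_{j+1}$ by Lemma \ref{lem:track}(b). The terms $C(L+|I_{j+1}|\zeta^2)$ sum to at most $C(L^2+T\zeta^2)$. For the remaining cost there are three cases.

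If $|I_j|<\gamma^{-8/3}L^3$, use $\Phi=0$, at cost $C\sqrt{|I_j|L}\le C\gamma^{-4/3}L^2$.

If $I_j$ is longer but $\lambda_{\min}(\Sigma_{I_j})<\gamma^2$, again use $\Phi=0$. By Assumption \ref{as:2}, the expected cost of this case is at most $C\sqrt{|I_j|L}\min\{1,(\gamma^2|I_j|)^{-1}\}\le C\sqrt L/\gamma$.

Otherwise apply Lemma \ref{lem:refine} to $I_j$, with $\Phi=0$, $\delta=\sqrt K$ and $\lambda=\gamma^2|I_j|$. Condition \eqref{eq:cond} holds because $\zeta\le\gamma/50$ and $\lambda\ge L^3\ge2400$ for large $T$. Thus
$$|I_j|\,\|\Phi^+-\Psi\|_\cS^2\le\frac{CL^2}{\gamma^2}+\frac{CL^3}{\gamma^4}\Big(\frac1n+\sqrt{L/|I_j|}\Big)\le C\gamma^{-8/3}L^2 .$$
Sending the bits for $\Phi^+$ and using it on $I_{j+1}$ costs at most $C\gamma^{-4/3}L^2$.

There are at most $CL$ blocks, and the exceptional events add at most $CL/T$ to the expected cost. This proves (c). \qed

\subsection{Proof of Theorem \ref{thm:3}}

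For $\cG_s$, $\log\mathcal N(\zeta)\le C\zeta^{-d/s}$ \citep{kolmogorov1961}. The upper bounds follow from Theorem \ref{thm:2} with $\zeta=\sqrt{r_T}/50$. In (b), the restriction on $\alpha$ ensures that $\zeta\le\gamma/50$ and $\gamma^{-4/3}L^3=o(Tr_T)$.

The lower bounds share one argument. Let $\pi$ be a law on the unit ball, and draw the $p$ initial curves independently from $\pi$. For $\omega\in\{\pm1\}^n$, let the next curve $y$, given the last $p$ curves $x$, have density $1+h_\omega(x,y)$ with respect to $\pi$, where $|h_\omega|\le1/2$. Denote its conditional mean by $f_\omega(x)$. By the Varshamov--Gilbert bound, for $n\ge8$ there is a set $\Omega$ of at least $2^{n/8}$ sign vectors with pairwise Hamming distance at least $n/8$. Suppose that, for distinct $\omega,\omega'\in\Omega$,
\begin{equation}\label{eq:fano}
2T\sup|h_\omega-h_{\omega'}|^2\le n/100,\qquad\int\|f_\omega-f_{\omega'}\|^2\,d\pi^{\otimes p}\ge\Delta^2 .
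\end{equation}
The Kullback--Leibler divergence of one transition is at most its chi-square divergence. So the divergence between two path laws is at most $n/100$. By Fano's inequality \citep[Chapter 2]{tsybakov2009}, for large $n$ every estimator of $f_\omega$ has squared $L^2(\pi^{\otimes p})$ risk at least $\Delta^2/8$ on average over $\Omega$.

For $t>p$, the law of $X_t$ given $\cF_{t-p-1}$ is at least $2^{-p}\pi^{\otimes p}$. Viewed as a function of $X_t$, the forecast $\widehat Y_t$ is an estimator of $f_\omega$ based on $\cF_{t-p-1}$. Its average excess risk is therefore at least $2^{-p}\Delta^2/8$. Hence $\sup_\omega R_T\ge c\Delta^2$.

We now give three constructions. In each, $\mu=0$, $c_1$ is a small constant, and linear functions are cut off smoothly outside the range of the data, so that $m\in\cG_s$.

\emph{The rate $r_T$.} Fix $\Psi$. Under $\pi$, let $Y=\Psi y/\sqrt K$ with $y$ uniform on $[-1,1]^K$. Put $\varrho=T^{-1/(2s+d)}$. Take a smooth bump $B$ and $n\asymp\varrho^{-d}$ points $x_i$ such that the functions $B((x-x_i)/\varrho)$ have disjoint supports in $[-K^{-1/2},K^{-1/2}]^d$. With $x^{(1)}$ denoting the first lag of the factors, set
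$$m_\omega(x)=c_1x^{(1)}+c_1\varrho^s\sum_i\omega_iB\Big(\frac{x-x_i}\varrho\Big)(1,0,\ldots,0)',\qquad h_\omega=3\sqrt K\,m_\omega(x)'y .$$
The conditional mean is $\Psi m_\omega(x)$, and \eqref{eq:fano} holds with $\Delta^2\asymp\varrho^{2s}=r_T$. Moreover, $g_t=c_1F_{t-1}+O(\varrho^s)$ and $\mathrm{Var}(F_{t-1}\mid\cF_{t-2})\succeq I_K/(6K)$. By Proposition \ref{prop:1}, for large $T$ these laws belong to $\mathcal P(\gamma_0)$ for a fixed $\gamma_0>0$.

For the other two constructions, let $e_0,\ldots,e_n$ be orthonormal. Under $\pi$, let $Y=(y_0e_0+y_1e_i)/2$, where the state $y=(y_0,y_1,i)$ is uniform on $\{\pm1\}^2\times\{1,\ldots,n\}$. Put $w_\omega=\sum_{i\ge1}\omega_ie_i$ and $q_\omega(y)=y_1\omega_i$. Then
$$\langle w_\omega,Y\rangle=\frac{q_\omega(y)}2,\qquad\int Yy_0\,d\pi=\frac{e_0}2,\qquad\int Yq_\omega(y)\,d\pi=\frac{w_\omega}{2n}.$$
We now write $x$ for the most recent state. Note that $q_\omega\ne q_{\omega'}$ on a set of $\pi$-measure at least $1/8$.

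\emph{The rate $T^{-1/2}$ for $K\ge2$.} Take $n=\lceil\sqrt T\rceil$, $\psi_1=e_0$ and $\psi_2=w_\omega/\sqrt n$, with any further loadings orthogonal to all $e_i$. Let $h_\omega=c_1q_\omega(x)y_0/\sqrt n$. The conditional mean is $c_1q_\omega(x)e_0/(2\sqrt n)=c_1F_{2,t-1}\psi_1$. Thus \eqref{eq:fano} holds with $\Delta^2\asymp1/n$.

\emph{The rate $T^{-2/3}$ for $K=1$.} Take $n=\lceil T^{1/3}\rceil$, $\theta=\sqrt{1-1/n}$ and $\psi=\theta e_0+w_\omega/n$, which has norm one. In state $x$, the factor equals $\theta x_0/2+q_\omega(x)/(2n)$. Choose a smooth $m$ with $m(u)=c_1(u\mp\theta/2)$ for $|u\mp\theta/2|\le1/16$. Then $g_t=c_1q_\omega(x)/(2n)$. Let
$$h_\omega=\frac{c_1q_\omega(x)}n\{\theta y_0+q_\omega(y)\}.$$
The conditional mean is $g_t\psi$, and $|h_\omega|\le2c_1/n$. Considering the $e_0$-coordinate shows that \eqref{eq:fano} holds with $\Delta^2\asymp1/n^2$. \qed

\subsection{Proof of Theorem \ref{thm:4}}\label{sec:pf4}

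Let $k=|S|\ge2$, which holds with probability tending to one, and put $\beta=n^{-2\bar s}$.

\emph{The process.} On $\{\pm1\}^n$, consider the transition density from $x$ to $y$, with respect to the uniform law,
\begin{equation}\label{eq:parity}
1+\frac\beta n\,\chi_S(x)\sum_{i\in S}y_i .
\end{equation}
It integrates to one in each argument, so the uniform law is stationary. Let $x_t$ be the stationary chain, and let $Y_t$ have coordinates $x_t/n$. Then
$$E_{t-1}Y_t=\beta n^{-2}\chi_S(x_{t-1})\mathbf 1_S=\psi\,m(\langle\psi,Y_{t-1}\rangle),$$
where $\psi=\mathbf 1_S/\sqrt k$ and $m(u)=\beta\sqrt k\,n^{-2}\cos\{\frac\pi2(k-n\sqrt k\,u)\}$. The derivatives of $m$ of orders $0,\ldots,\bar s$ tend to zero uniformly as $n\to\infty$. For $K$ factors, place $K$ independent copies of the chain in orthogonal coordinates. Assumption \ref{as:1} then holds with $\cG_s$ for large $n$.

Since $k\ge2$, the sign $\chi_S(x_{t-1})$ is uncorrelated with $x_{t-1}$ and has mean zero given $\cF_{t-2}$. In particular, all autocovariances vanish. Proposition \ref{prop:1} applies with $4\sigma^2=\beta^2k/n^4$ and $b^2=4K\sigma^2$. So the process belongs to $\mathcal P(n^{-2\bar s-3})$ for large $n$.

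\emph{Simulation without knowing $S$.} We generate the chain backward in time, starting from a uniform $x_T$. By discarding noisy parity samples until the label has a chosen value $e\in\{\pm1\}$, we can draw from the density $1+e\chi_S/2$. Given $x_t=y$, choose $i$ uniformly. With probability $1/2$, draw with $e=y_i$. Otherwise draw with $e=-y_i$ and flip coordinate $i$. The flip changes $\chi_S$ exactly when $i\in S$. Given $i$, the result therefore has density
$$1+\tfrac12\,y_i\mathbf 1\{i\in S\}\chi_S(x).$$
Use this draw as $x_{t-1}$ with probability $2\beta$, and a uniform vector otherwise. The conditional density of $x_{t-1}$ is then \eqref{eq:parity}. The joint density of the path is the product of these terms, which is the law of the stationary forward chain. For $T$ polynomial in $n$, the simulation takes polynomial time, up to an error of probability $o(1)$.

\emph{Recovery of $S$.} Suppose that a forecaster as in the theorem exists. Take $T=n^j$, with a fixed integer $j$ such that $j\min(\alpha,\kappa)\ge4\bar s+6$. The simulated process belongs to $\mathcal P(T^{-\alpha})$. Run the forecaster on it up to a uniformly chosen date $t$. By Markov's inequality,
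$$P\{\|\widehat Y_t-f_t\|\ge\beta/(2n^2)\}\le4n^{4\bar s+4}T^{-\kappa}\le4/n^2 .$$
The first $n$ coordinates of $f_t$ have absolute value $\beta/n^2$ on $S$ and zero elsewhere. Thresholding $\widehat Y_t$ thus recovers $S$ with probability tending to one, in time polynomial in $n$. This contradicts Assumption \ref{as:3}. \qed

\subsection{Proof of Lemma \ref{lem:code}}\label{sec:pl1}

Projecting $g_t^j$ onto the unit ball does not increase the cost. Let $\widehat Y_t^j$ be the ridge forecast with features $(1,g_t^j)$ and $\rho=1$. Combine these forecasts by exponential weights, with $\pi_j=2^{-2\ell(j)-1}$. Put $\Delta_t^j=\Psi(g_t^j-g_t)$. By \eqref{eq:ew} and by \eqref{eq:ridge} with $\Theta=(\mu,\Psi)$, for every $j$,
\begin{align*}
\sum_t\big(\|Y_t-\widehat Y_t\|^2-\|\eps_t\|^2\big)&\le\sum_t\big(\|\Delta_t^j\|^2-2\langle\eps_t,\Delta_t^j\rangle\big)+8\log(1/\pi_j)+CL\\
&\le2\sum_t\|\Delta_t^j\|^2+10\log(1/\pi_j)+2U+CL,
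\end{align*}
where $U=\sup_j\{\log\pi_j-\sum_t(\langle\eps_t,\Delta_t^j\rangle+\|\Delta_t^j\|^2/2)\}$. For fixed $j$, the variable $\langle\eps_t,\Delta_t^j\rangle$ is conditionally centered and lies in an interval of length $2\|\Delta_t^j\|$. Hoeffding's lemma gives $Ee^U\le\sum_j\pi_j=1$, and hence $EU\le0$. Take the infimum over $j$ and then expectations. \qed

\subsection{Proof of Lemma \ref{lem:track}}

Part (a) is the perceptron argument of \cite{novikoff1962}. Put $a'=a/(2M)$ and denote the current columns by $\phi_l$. At date $t$, as long as $|\langle\psi_l-\phi_l,Y_t\rangle|>a'$ for some $l$, make a correction with the sign of this inner product. Each correction reduces $\sum_l\|\psi_l-\phi_l\|^2$ by at least $2a'^2-a'^2\|Y_t\|^2\ge a'^2$. So there are at most $\delta^2/a'^2$ corrections. All entries of $\widetilde F_t-F_t$ are at most $a'$ in absolute value, and therefore $|\widetilde g_t-g_t|\le Ma'+\zeta$.

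For (b), we may assume $\delta\le\sqrt K$, since otherwise $\Phi$ can be replaced by zero. Choose $a$ as a power of two with $a^2\asymp\delta\sqrt{L/|I|}+1/T$. Sending $I$, $a$ and the list takes at most $CL(1+\delta^2/a^2)$ bits. The squared error is at most $|I|(a^2+2\zeta^2)$. \qed

\subsection{Proof of Lemma \ref{lem:sn}}

We use the method of mixtures \citep{pena2004}. The elementary inequality $e^{y-y^2/2}\le1+y+y^2/2$, applied successively to $y=\langle\theta,\xi_t\rangle$, gives
$$E\exp\{\langle\theta,W\rangle-\langle\theta,V\theta\rangle/2\}\le1\quad\text{for every }\theta .$$
Put $\rho=N/x$. Integrate over a centered Gaussian $\theta$ with covariance $\rho^{-1}\mathrm{Id}$ on a finite-dimensional subspace, and bound the resulting log-determinant by $\tr V/\rho$. This gives $E\exp\{(G-\tr V/\rho)/2\}\le1$, where $G$ is the supremum of $\langle u,W\rangle^2/(\langle u,Vu\rangle+\rho)$ over unit vectors in that subspace. By monotone convergence, the same holds with the supremum over all unit vectors. So $G\le2x+\tr V/\rho$ with probability at least $1-e^{-x}$. If also $\tr V\le5N$, then $G\le7x$, which is the claim. \qed

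\subsection{Proof of Lemma \ref{lem:refine}}\label{sec:pl4}

Condition on $\cF_{\tau_0}$, so that $\tau_0$ and $\Phi$ are fixed.

\emph{Step 1: instruments.} Fix a set of at most $(CT)^{K+1}$ pairs $(\widetilde v,\widetilde\theta)$ in $\{|v|\le1\}\times[-1,1]$ such that every pair $(v,\theta)$ in this set has an approximation with $|\widetilde v-v|+|\widetilde\theta-\theta|\le1/(4T)$. An instrument is specified by one such pair, a level $a=2^{-l}\in[1/T,1]$, and a list of at most $4M^2\delta^2/a^2$ corrections to $\Phi$. It is the predictable sequence
$$z_t=\sign(\widetilde v'\widetilde g_t-\widetilde\theta)\,\mathbf 1\{|\widetilde v'\widetilde g_t-\widetilde\theta|\ge2a\},\qquad t>\tau_0 .$$
There are at most $2L$ levels and at most $4KT$ possible corrections. So the logarithm of the number of instruments at level $a$ is at most $CL(1+\delta^2/a^2)$.

Let $N=N(z)$ be the number of dates in $I$ with $z_t\ne0$. Call the instrument \emph{admissible} if $a^2N\ge\lambda/(144L)$. For such an instrument, define
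$$Z(z)=\frac1{\sqrt N}\sum_{t\in I}z_t(Y_t-\bar Y),\qquad G(z)=\frac1{\sqrt N}\sum_{t\in I}z_t(g_t-\bar g).$$
The decoder can compute all the curves $Z(z)$ at date $\tau$.

\emph{Step 2: signal.} We show that for every unit $v$, some admissible instrument satisfies
\begin{equation}\label{eq:signal}
v'G(z)\ge\sqrt{\lambda/(144L)} .
\end{equation}
Put $x_t=v'(g_t-\bar g)$ and $a_0=\max(4\zeta,1/T)$. By \eqref{eq:cond}, $\sum_{t\in I}x_t^2\ge\lambda$, and the dates with $|x_t|<6a_0$ contribute at most $36a_0^2|I|\le\lambda/2$. Since $|x_t|\le2$, every other date has $3a\le|x_t|<6a$ for a level $a\ge a_0$. Hence some level $a\ge a_0$ satisfies
$$a^2\,\#\{t\in I:|x_t|\ge3a\}\ge\lambda/(144L).$$
At this level, take the list from Lemma \ref{lem:track}(a) and the pair that approximates $(v,v'\bar g)$. Then
$$|\widetilde v'\widetilde g_t-\widetilde\theta-x_t|\le a/2+\zeta+1/(4T)\le a .$$
So $z_t\ne0$ whenever $|x_t|\ge3a$, which makes the instrument admissible. Also, $z_tx_t\ge a$ whenever $z_t\ne0$. Thus $v'G(z)\ge a\sqrt N$, which proves \eqref{eq:signal}.

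\emph{Step 3: noise.} Apply Lemma \ref{lem:sn} to $\xi_t=z_t\eps_t$, for every instrument, every end date and every integer $N\le T$, with $x=C_1L(1+\delta^2/a^2)$. Denote the resulting operator by $V_z$. Since $\|\eps_t\|^2\le4$ and $E_{t-1}\|\eps_t\|^2\le1$, we have $\tr V_z\le5N(z)$. Apply the lemma also to $\eps_t$ and, in the Hilbert--Schmidt space, to $Y_t\otimes Y_t-E_{t-1}[Y_t\otimes Y_t]$, with $N=|I|$ and $x=C_1L$. For $C_1$ large, a union bound shows that all these inequalities hold outside an event of probability $T^{-2}$. This event does not depend on $\lambda$. In particular,
\begin{equation}\label{eq:hoeff}
|I|\,\|\bar\eps\|^2\le CL,\qquad\Big\|\sum_{t\in I}\big(Y_t\otimes Y_t-E_{t-1}[Y_t\otimes Y_t]\big)\Big\|_\cS\le C\sqrt{|I|L}.
\end{equation}

Let $H_n$ be spanned by the $n$ leading eigenfunctions of $\sum_{t\in I}Y_t\otimes Y_t$, and let $Q_n$ project onto $H_n^\perp$. For unit $u\in H_n^\perp$, we have $\sum_{t\in I}\langle u,Y_t\rangle^2\le|I|/n$. Moreover,
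$$\langle u,\eps_t\rangle^2+E_{t-1}\langle u,\eps_t\rangle^2\le2\langle u,Y_t\rangle^2+2E_{t-1}\langle u,Y_t\rangle^2 .$$
With $w=|I|/n+\sqrt{|I|L}$, it follows from \eqref{eq:hoeff} and $|z_t|\le1$ that $\langle u,V_zu\rangle\le\min(5N,Cw)$. Use the first of these bounds for the term $C_1L$ in $x$, and the second for the term $C_1L\delta^2/a^2$. For admissible $z$, this gives
$$\frac1N\Big\langle u,\sum_{t\in I}z_t\eps_t\Big\rangle^2\le CL+\frac{CL\delta^2w}{a^2N}\le CL+\frac{CL^2\delta^2w}{\lambda}.$$
Centering adds a vector of norm at most $\sqrt N\|\bar\eps\|\le C\sqrt L$. Hence, for all admissible $z$,
\begin{equation}\label{eq:noise}
\|Q_n\{Z(z)-\Psi G(z)\}\|\le\eta,\qquad\eta^2:=CL+CL^2\delta^2w/\lambda\ge1 .
\end{equation}

\emph{Step 4: construction.} The decoder seeks a $K$-dimensional subspace that minimizes the largest distance to the curves $Q_nZ(z)$, over admissible $z$. To make the choice measurable, it takes the first subspace $\mathcal U$ in a fixed countable dense family that comes within 1 of the infimum. By \eqref{eq:noise}, the range of $Q_n\Psi$ is within $\eta$ of all these curves. So $\mathcal U$ is within $2\eta$ of all of them.

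Let $Q$ project onto $(H_n+\mathcal U)^\perp$. Since $QQ_n=Q$, we have $\|QZ(z)\|\le2\eta$, and \eqref{eq:noise} gives $\|Q\Psi G(z)\|\le3\eta$ for all admissible $z$. Let $v$ be a leading right singular vector of $Q\Psi$, and take the instrument from \eqref{eq:signal}. Then
$$\|Q\Psi\|\sqrt{\lambda/(144L)}\le\|Q\Psi\|\,v'G(z)\le\|Q\Psi G(z)\|\le3\eta .$$
Therefore $\|Q\Psi\|_\cS^2\le CL\eta^2/\lambda$.

Finally, the decoder computes an orthonormal basis of $H_n+\mathcal U$. The message gives the at most $K(n+K)$ coordinates of $\Psi-Q\Psi$ in this basis, rounded to multiples of $T^{-2}$. This takes $CnL$ bits and defines $\Phi^+$. The squared rounding error is at most $C/T\le C/\lambda$, because $\lambda\le|I|$. Inserting the value of $\eta^2$ yields \eqref{eq:refine}. \qed

\end{document}
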